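# Optimal uniform convergence rates and asymptotic normality for series estimators with additive and interaction restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives uniform convergence rates for least squares series estimators whose terms are localized in different directions and at different scales. The general conditions are verified for regression splines in additive, interaction, partially linear and varying coefficient models with a fixed number of components. The nonparametric regressors must have a conditional density on a cube that is bounded above and away from zero, but it need not be continuous. With suitable knots and enough error moments, ordinary least squares then attains the minimax uniform rate at every level of Hölder smoothness. The main step is a uniform-norm bound for the least squares projection that allows components to share variables. Conditions for asymptotic normality and $\sqrt n$-consistency, a bias formula for continuous densities, and a rate with many controls are also given.

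*Key words:* Series estimation; Uniform convergence; Interaction models; Lebesgue constant; Asymptotic normality

*JEL classification:* C14; C21

## 1. Introduction

Applied work with several regressors seldom leaves a conditional expectation unrestricted. A wage equation, for instance, might contain unknown pairwise interactions among schooling, experience and a test score, together with linear regional effects. A series estimator imposes such a model by leaving terms out of a regression. The mean-square gain from doing so is well understood (Stone, 1985, 1994; Andrews and Whang, 1990; Huang, 1998). This paper shows that the same gain is obtained in the uniform norm.

Let $K$ be the number of terms, $\zeta$ the largest length of the orthonormalized vector of terms, and $c_K$ the uniform approximation error. Theorem 1 of Newey (1997) bounds the uniform estimation error by

$$O_p(\zeta\sqrt{K/n}+\zeta c_K). \tag{1}$$

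This bound was sharpened by de Jong (2002), Belloni et al. (2015) and Chen and Christensen (2015). Under moment and growth conditions, the last two papers replace $\sqrt K$ by $\sqrt{\log n}$. They also replace the second $\zeta$ by a Lebesgue constant, which is the uniform norm of the population or sample least squares projection. That constant is bounded when every term has small support, as for unrestricted tensor product splines (Huang, 2003), wavelets, and partitioning estimators (Cattaneo and Farrell, 2013; Cattaneo et al., 2020). The optimal rate of Stone (1982) follows in those cases.

The terms of a restricted model do not have small support, since a function of $(x_1,x_2)$ is constant in $x_3$. For purely additive models one can use the fact that conditioning on one regressor maps square integrable functions of another to bounded functions, as in Mammen et al. (1999). This fails when components share a variable. A bound for the uniform design does not settle the matter either. Maran and Szepesvári (2026) show that, for general series, a bounded change of density can turn a bounded Lebesgue constant into an exponentially large one. Pointwise theory for restricted models has mostly concerned other estimators (e.g. Sperlich et al., 2002; Horowitz and Mammen, 2004). To my knowledge, the optimal uniform rate has not been established for least squares with overlapping interactions.

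This paper replaces (1) by

$$O_p(\zeta\sqrt{\log n/n}+c_K) \tag{2}$$

under a condition that covers both local bases and restricted models. The bound on the Lebesgue constant is proved rather than assumed. Relative to Newey (1997), an upper bound on the density and more than two error moments are required, as they are in the optimal results for unrestricted splines.

To see the size of the improvement, consider twice differentiable pairwise interactions and errors with three conditional moments. The best rate from (1) is $n^{-1/6}$. The later results, used with the general bound $\zeta$ for the Lebesgue constant, give $(\log n/n)^{1/4}$. Eq. (2) gives the optimal $(\log n/n)^{1/3}$. For Lipschitz interactions those earlier bounds do not give consistency, while (2) gives the optimal $(\log n/n)^{1/4}$.

To define the estimator, write the regressors as $w=(x,z)$. Here $x\in[0,1]^r$ with $r$ fixed, and $z$ is a further vector, possibly absent, with distribution $\mu$. Let $g_0(w)=E[y|w]$ and $\varepsilon=y-g_0(w)$. Let $p(w)$ be a basis for a $K$-dimensional space $\mathcal G$, with $Q=E[p(w)p(w)']$ nonsingular. With $p_i=p(w_i)$, the estimator is

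$$\hat g(w)=p(w)'\hat Q^{-}\sum_{i=1}^n p_iy_i/n,\qquad \hat Q=\sum_{i=1}^n p_ip_i'/n .$$

The restrictions of main interest have the form

$$g_0(x,z)=\sum_{l=1}^L g_l(x_{S_l})\,\psi_l(z), \tag{3}$$

where the $\psi_l$ are known and the sets $S_l\subset\{1,\dots,r\}$ may overlap. Taking $\psi_l=1$ gives additive and interaction models. An empty $S_l$ gives a linear term, and other choices give varying coefficients.

## 2. Convergence rates

The first two conditions concern the data. Constants in the assumptions do not depend on $n$.

*Assumption 1.* The $(y_i,w_i)$ are i.i.d., and $E[|\varepsilon|^\nu|w]$ is bounded for some $\nu>2$.

*Assumption 2.* Given $z$, the vector $x$ has a density $f(x|z)$ on $[0,1]^r$ with $0<f_-\le f\le f_+<\infty$.

Let $F$ be the distribution of $w$, and let $\Pi$ be the orthogonal projection on $\mathcal G$ in $L^2(F)$. Let $\Pi^0$ be the projection for the product measure $dx\,d\mu(z)$. It can be written

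$$(\Pi^0u)(x,\cdot)=\int k(x,x')u(x',\cdot)\,dx',$$

where $k(x,x')$ is an operator on $L^2(\mu)$. When $z$ is absent, $k$ is the usual projection kernel for the uniform distribution.

*Assumption 3.* There are constants $B$, $N$ and $\tau>1$, and numbers $J_{lj}\ge1$ that may depend on $K$, such that

$$\|k(x,x')\|\le B\sum_{l=1}^N\Phi_l(x-x'),\qquad \Phi_l(t)=\prod_{j=1}^r\frac{J_{lj}}{(1+J_{lj}|t_j|)^{\tau}} .$$

Each $\Phi_l$ is a bump of width $1/J_{lj}$ in direction $j$. Local bases correspond to $N=1$. Restricted models need several bumps, each narrow in some directions and wide in others. No relation among the widths is required, and the condition does not involve $f$.

Let $\|u\|_*=\sup_x\{\int u(x,z)^2d\mu(z)\}^{1/2}$, which is the uniform norm when $z$ is absent.

**Theorem 1.** *If Assumptions 2 and 3 hold, then $\|\Pi u\|_*\le C\|u\|_*$ for all $u$, where $C$ depends only on $r,B,N,\tau$ and $f_+/f_-$.*

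Neither $\tau>1$ nor the bound on $N$ can be dropped. The univariate cosine series has an unbounded Lebesgue constant. Its kernel satisfies the inequality in Assumption 3 with $\tau=N=1$, and also with $\tau=2$ and $N$ of order $\log K$.

The proof commutes the projection with a cutoff function, a device used by Sjöstrand (1995) for matrices localized at a single scale. Here the commutator is not small, because a bump can be wider than the cutoff. The additional step is to bound the contribution of such bumps by averages over larger boxes, and to argue by induction over the shapes of the boxes.

For the rate result let $\zeta^2=\sup_wp(w)'Q^{-1}p(w)$. Let $|g|_d$ be the largest supremum norm of $g$ and its derivatives in $x$ of order at most $d$. Derivatives of piecewise polynomials are taken cell by cell. Let $b_d=\sup\{|q|_d:q\in\mathcal G,\ |q|_0\le1\}$, so that $b_0=1$.

*Assumption 4.* $K\to\infty$ and $\zeta^2=O((n/\log n)^{1-2/\nu})$.

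*Assumption 5.* There is $C$ such that $|q|_0\le C\|q\|_*$ for all $q\in\mathcal G$.

*Assumption 6.* For an integer $d\ge0$ there are $g_K\in\mathcal G$ and $c_K\to0$ with $|g_0-g_K|_0\le c_K$ and $|g_0-g_K|_d\le b_dc_K$.

Assumption 4 is the growth condition of Chen and Christensen (2015). Assumption 5 holds when $z$ is absent, or enters through a fixed list of bounded functions with nonsingular second moment matrix. It is removed in Section 6.

Let $\hat\Pi u$ be the series fit to the values $u(w_i)$, and let $\hat\Lambda=\sup\{|\hat\Pi u|_0:|u|_0\le1\}$ be the sample Lebesgue constant.

**Theorem 2.** *If Assumptions 1–6 hold, then there is $C$ such that $\hat\Lambda\le C$ with probability approaching one, and*

$$|\hat g-g_0|_d=O_p(\delta_n),\qquad \delta_n=b_d\big(\zeta\sqrt{\log n/n}+c_K\big).$$

For $d=0$ this is Eq. (2). The approximation error may vanish arbitrarily slowly, whereas (1) gives consistency only when $\zeta c_K\to0$.

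## 3. Asymptotic normality

Let $\theta_0=a(g_0)$ be a scalar functional and let $\hat\theta=a(\hat g)$. Examples are the value of $g_0$ at a point and the integral of an exponentiated log demand function over prices. The differentiability condition below is that of Newey (1997).

*Assumption 7.* The variance $\sigma^2(w)=\mathrm{Var}(y|w)$ is bounded away from zero. There are linear functionals $D(\cdot\,;\tilde g)$ such that, for all $g,\tilde g$ in a fixed $|\cdot|_d$-neighborhood of $g_0$ and all $u$,

$$|a(g)-a(\tilde g)-D(g-\tilde g;\tilde g)|\le C|g-\tilde g|_d^2,$$

$$|D(u;\tilde g)-D(u;g_0)|\le C|u|_d|\tilde g-g_0|_d,\qquad |D(u;g_0)|\le C|u|_d .$$

Write $D(u)=D(u;g_0)$. Let $A=D(p)$ and $\hat A=D(p;\hat g)$, computed element by element. For linear $a$, take $D=a$ and $\hat A=A$. The variance and its estimator are

$$V_K=E[(A'Q^{-1}p(w))^2\sigma^2(w)],\qquad \hat V=\sum_{i=1}^n(\hat A'\hat Q^-p_i)^2[y_i-\hat g(w_i)]^2/n .$$

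**Theorem 3.** *Suppose Assumptions 1–7 hold, $V_K>0$, and $\sqrt n\,b_dc_K/V_K^{1/2}\to0$. If $a$ is nonlinear, suppose also that $\delta_n\to0$ and $\sqrt n\,\delta_n^2/V_K^{1/2}\to0$. Then $\hat V/V_K\to_p1$ and*

$$\sqrt n\,\hat V^{-1/2}(\hat\theta-\theta_0)\to_dN(0,1).$$

For $d=0$, the approximation error need only be small relative to the standard error. Newey (1997) requires it to be small relative to $1/\sqrt n$. For a function value $V_K$ is typically of order $K$, so the two requirements differ by a factor $\sqrt K$.

## 4. $\sqrt n$-Consistency

When the derivative is mean-square continuous, the bias condition can be put in the product form of Newey (1994). Let $\|\cdot\|_2$ denote the mean-square norm.

*Assumption 8.* There is $v$ with $0<E[v(w)^2]<\infty$ and $\|v-\Pi v\|_2\to0$, such that $D(g)=E[v(w)g(w)]$ for $g=g_0$ and for all $g\in\mathcal G$.

**Theorem 4.** *Suppose Assumptions 1–8 hold with $d=0$, and*

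$$\zeta^4(\log n)^2/n\to0,\qquad \sqrt n\,c_K\big(c_K+\|v-\Pi v\|_2\big)\to0 .$$

*Then $\sqrt n(\hat\theta-\theta_0)\to_dN(0,V)$ and $\hat V\to_pV$, where $V=E[v(w)^2\sigma^2(w)]$.*

For example, suppose $\zeta^2\asymp K$ and both approximation errors are $O(K^{-\alpha})$ with $\alpha>1/2$. Then the displayed conditions hold at the $K$ that optimizes the uniform rate, so no undersmoothing is needed.

## 5. Regression splines

A univariate spline space of resolution $J$ will mean the splines of some order at most $m$, with simple knots dividing $[0,1]$ into $J$ intervals. The ratios of the interval lengths are bounded by a fixed constant. The constant functions form such a space with $J=1$.

*Assumption 9.* $\mathcal G=\sum_{l=1}^L\mathcal S_{l1}\otimes\cdots\otimes\mathcal S_{lr}\otimes W_l$. Here $L$ is fixed, each summand is nonzero, and the $W_l$ are finite-dimensional subspaces of $L^2(\mu)$. One of the following holds.

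(i) The $\mathcal S_{lj}$ are spline spaces of resolution $J_{lj}$, and for each $j$ they can be ordered by inclusion.

(ii) There are distinct sets $S_1,\dots,S_L$. For $j\in S_l$, the space $\mathcal S_{lj}$ consists of the elements with integral zero in a spline space of resolution $J_{lj}$. For $j\notin S_l$, it consists of the constants and $J_{lj}=1$.

Case (i) covers common knots and dyadic knots. Case (ii) covers centered analysis of variance terms with unrelated knots. Let $\bar K=\max_l\prod_jJ_{lj}$.

**Theorem 5.** *Assumption 9 implies Assumption 3, with constants that do not depend on the resolutions, on $\mu$, or on the $W_l$. If Assumptions 2 and 5 also hold, then $K\asymp\zeta^2\asymp\bar K$.*

The next condition specializes to model (3). Let $r_l$ be the number of elements of $S_l$, and suppose $\bar r=\max_lr_l\ge1$. Conditions on $s_l$ and $J_l$ refer to terms with $r_l\ge1$.

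*Assumption 10.* Eq. (3) holds with fixed bounded $\psi_l$, and the distinct $\psi_l$ have a nonsingular second moment matrix. Each $g_l$ is Hölder of order $s_l\in(0,m]$. The space $\mathcal G$ is spanned by the products of $\psi_l$ with tensor product splines of order $m$ in $x_{S_l}$, having $J_l\to\infty$ equal intervals in each variable. The $J_l$ are all equal or are all powers of two.

**Theorem 6.** *Suppose Assumptions 1, 2 and 10 hold and $K=O((n/\log n)^{1-2/\nu})$.*

*(a) The estimator satisfies*

$$|\hat g-g_0|_0=O_p\big(\sqrt{K\log n/n}+\max_lJ_l^{-s_l}\big).$$

*(b) If $J_l=J$ and $s_l=s$ for all $l$, then for integers $0\le d<s$,*

$$|\hat g-g_0|_d=O_p\big(J^d[\sqrt{K\log n/n}+J^{-s}]\big).$$

*(c) Suppose $\sigma^2$ is bounded away from zero and $\sqrt{n/K}\max_lJ_l^{-s_l}\to0$. Fix $w=(x,z)$ with $\psi_l(z)\ne0$ for some $l$ having $J_l^{r_l}\asymp K$. Then, for $a(g)=g(w)$, we have $V_K\asymp K$ and*

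$$\sqrt n\,\hat V^{-1/2}[\hat g(w)-g_0(w)]\to_dN(0,1).$$

Let $\alpha=\min_ls_l/r_l$ and choose $J_l^{r_l}\asymp(n/\log n)^{1/(1+2\alpha)}$. The growth condition holds if $\nu\ge2+1/\alpha$, and part (a) then gives

$$|\hat g-g_0|_0=O_p\big((\log n/n)^{\alpha/(1+2\alpha)}\big). \tag{4}$$

This is Stone's (1982) minimax rate for the hardest component when all the others are known. It holds for every $\alpha>0$, and its exponent does not depend on the total number of regressors. With the same moment condition, part (b) gives the optimal derivative rate $(\log n/n)^{(s-d)/(2s+\bar r)}$.

Part (c) can be used for every $\alpha>0$ when $\nu>2+1/\alpha$. The conditions $K^2/n\to0$ and $\sqrt nK^{-\alpha}\to0$ of Newey (1997) require $\alpha>1$.

For continuous densities the leading bias can be found. Let $P_J$ be the Lebesgue projection on univariate splines of order $m$ with $J$ equal intervals. With $e_m(t)=t^m$, define the known function $\gamma_J=J^m(P_Je_m-e_m)/m!$, and let

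$$\mathcal B_J(w)=J^{-m}\sum_{j=1}^r\gamma_J(x_j)\,\partial^mg_0(w)/\partial x_j^m .$$

**Theorem 7.** *Suppose Assumptions 1, 2 and 10 hold with $J_l=J$, and $K=O((n/\log n)^{1-2/\nu})$. Suppose each $g_l$ has continuous derivatives of order $m$, and the functions $f(\cdot|z)$ are equicontinuous. Then*

$$|\hat\Pi g_0-g_0-\mathcal B_J|_0=o_p(J^{-m}).$$

*If also $\sigma^2$ is bounded away from zero, $n=O(J^{2m+\bar r})$, and $w$ is as in Theorem 6(c), then*

$$\sqrt n\,\hat V^{-1/2}[\hat g(w)-g_0(w)-\mathcal B_J(w)]\to_dN(0,1).$$

Since $\hat\Pi g_0$ is the conditional mean of $\hat g$, dependence among the regressors has no effect on the leading bias. Formulas of this kind were obtained for one regressor by Zhou et al. (1998) and for tensor products by Cattaneo et al. (2020). When $\nu>2+\bar r/m$, the second conclusion permits the mean-square optimal order $J\asymp n^{1/(2m+\bar r)}$.

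For a single tensor product, $\hat\Lambda$ is bounded in probability whenever $K\log n/n\to0$ (Huang, 2003). That result does not extend to restricted models.

**Theorem 8.** *Suppose $z$ is absent, the $x_i$ are i.i.d. and satisfy Assumption 2, and $\mathcal G$ is as in Assumption 10 with $J_l=J$. Suppose two distinct sets $S_l$ have $\bar r$ elements, and $K\log K/n\to0$. Then for some $c>0$, with probability approaching one,*

$$\hat\Lambda\ge c\,\frac{\log K}{\log(n/K)}-2 .$$

*Moreover, $\hat\Lambda=O_p(1)$ if and only if $K=O(n^{1-\delta})$ for some $\delta>0$.*

## 6. Many controls

The constant in Theorem 1 does not depend on the spaces $W_l$. These may therefore contain a growing number of dummies, powers or splines in other regressors, and the distribution of the data may change with $n$.

Let $\mu^*$ be a distribution for $z$ whose density with respect to $\mu$ is bounded in $L^2(\mu)$. Define the partial mean $Mg(x)=\int g(x,z)\,d\mu^*(z)$. When $x$ does not interact with $z$, this is the $x$ component of $g$ up to a constant.

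**Theorem 9.** *If Assumptions 1, 2, 4, 6 and 9 hold with $d=0$, and $\zeta c_K=O(1)$, then*

$$\sup_x|M\hat g(x)-Mg_0(x)|=O_p\big(\sqrt{\bar K\log n/n}+c_K\big).$$

The number of controls does not appear in this rate. Consider a partially linear model with scalar $x$, a twice continuously differentiable component, and $\nu=10$. That component is estimated, up to a constant, at the optimal uniform rate $(\log n/n)^{2/5}$ as long as $\zeta^2=O((n/\log n)^{4/5})$.

## 7. Conclusion

Under the density and moment conditions used for unrestricted splines, least squares attains the optimal uniform rate in models with any fixed pattern of interactions. The same projection bound gives pointwise inference, a bias formula, and a rate with many controls. The results do not cover power series in $x$, nonrectangular supports, or data-dependent knots. It would also be useful to know whether $\zeta c_K=O(1)$ can be removed from Theorem 9.

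## Appendix. Proofs of Theorems

Below, $C$ and $c$ are positive constants that may change from line to line, and w.p.a.1 means with probability approaching one. Matrix norms are operator norms. Normalize $Q=I$, so that $K\le\zeta^2$.

Two standard inequalities are used. For independent centered $\xi_i$ with $|\xi_i|\le b$, and $t\ge2$, Bernstein's inequality gives

$$\Big(E\Big|\sum_i\xi_i\Big|^t\Big)^{1/t}\le C\Big[\Big(t\sum_iE\xi_i^2\Big)^{1/2}+tb\Big]. \tag{A.1}$$

For i.i.d. positive semidefinite $K\times K$ matrices with $\|H_i\|\le b$ and $K\ge2$, the inequality of Rudelson (1999), in the form given by Belloni et al. (2015), is

$$E\Big\|\sum_iH_i/n-EH_1\Big\|\le C\big[b\log K/n+(b\|EH_1\|\log K/n)^{1/2}\big]. \tag{A.2}$$

**Proof of Theorem 1.** Take $\|u\|_*\le1$. Let $q=\Pi u$, $\rho=f_-/f_+$, and

$$\tilde u=(1-f/f_+)q+(f/f_+)u .$$

The normal equations state that $\Pi^0[f(u-q)]=0$, so $q=\Pi^0\tilde u$. Let $G(x)$ and $Y(x)$ be the $L^2(\mu)$ norms of $q(x,\cdot)$ and $\tilde u(x,\cdot)$, extended by zero to $\mathbb R^r$. Then

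$$Y\le(1-\rho)G+1,\qquad G\le B\sum_lZ_l,\qquad Z_l=\Phi_l*Y, \tag{A.3}$$

where $*$ denotes convolution. In this proof $\|\cdot\|_2$ is the Lebesgue norm on $\mathbb R^r$.

*Step 1: local norms.* For $h\in(0,\infty)^r$, let $|h|=\prod_jh_j$ and

$$\chi_{h,\xi}(x)=\prod_j(1-|x_j-\xi_j|/h_j)_+ .$$

Define

$$\mathcal N_h(Y)=\sup_{\xi\in\mathbb R^r}|h|^{-1/2}\|\chi_{h,\xi}Y\|_2,\qquad \mathcal M_h(Y)=\sup_I\Big(|h|^{-1}\int_IY^2\Big)^{1/2},$$

where $I$ ranges over all boxes with side lengths $h_1,\dots,h_r$. These norms are finite on $L^2$, monotone, and translation invariant. They satisfy $2^{-r}\mathcal M_h\le\mathcal N_h\le2^{r/2}\mathcal M_h$.

Minkowski's inequality gives the first bound below. The inequality $1+|s+t|\le(1+|s|)(1+|t|)$ gives the second, in which $\mathbf e_j$ is the $j$th unit vector:

$$\mathcal M_h(Z_l)\le C\mathcal M_h(Y),\qquad Z_l(x)\le(1+J_{lj}|s|)^\tau Z_l(x+s\mathbf e_j). \tag{A.4}$$

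Write $\chi=\chi_{h,\xi}$. We have $\chi q=\Pi^0(\chi\tilde u)+(\chi\Pi^0-\Pi^0\chi)\tilde u$, and $\Pi^0$ is a contraction in $L^2(dx\,d\mu)$. Hence

$$\|\chi G\|_2\le\|\chi Y\|_2+B\sum_l\|\Gamma_l\|_2, \tag{A.5}$$

where

$$\Gamma_l(x)=\int\Phi_l(t)\,|\chi(x)-\chi(x-t)|\,Y(x-t)\,dt .$$

*Step 2: two bounds for $\Gamma_l$.* Let $R>1$. Until $R$ is fixed, $C$ does not depend on it.

Suppose first that $J_{lj}h_j\ge R$ for every $j$. For fixed $t$, the function $|\chi(x)-\chi(x-t)|$ is at most $\min(1,\sum_j|t_j|/h_j)$. It vanishes outside two boxes with sides $2h$. By Minkowski's inequality and a change of variables,

$$|h|^{-1/2}\|\Gamma_l\|_2\le C\epsilon_R\,\mathcal N_h(Y),\qquad \epsilon_R=\int_{\mathbb R}\frac{\min(1,|s|/R)}{(1+|s|)^{\tau}}\,ds . \tag{A.6}$$

Since $\tau>1$, we have $\epsilon_R\to0$ as $R\to\infty$.

Suppose next that, for some $j$, $J_{lj}h_j\le1/R$ and $h_j\le h_j'\le R/J_{lj}$. Let $h'$ be $h$ with $h_j$ replaced by $h_j'$. We have

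$$\Gamma_l\le\chi Z_l+\Phi_l*(\chi Y).$$

For the first term, extend a box with sides $h$ in direction $j$ to one with sides $h'$. By (A.4),

$$\mathcal M_h(Z_l)\le(1+R)^\tau\mathcal M_{h'}(Z_l)\le C(1+R)^\tau\mathcal M_{h'}(Y).$$

For the second term, note that $\chi Y$ is supported on an interval of length $2h_j$ in direction $j$. The $j$th factor of $\Phi_l$ has $L^2$ norm at most $CJ_{lj}^{1/2}$, and the other factors have bounded $L^1$ norms. Young's inequality, with the Cauchy–Schwarz inequality in direction $j$, gives

$$\|\Phi_l*(\chi Y)\|_2\le C(J_{lj}h_j)^{1/2}\|\chi Y\|_2 .$$

Therefore

$$|h|^{-1/2}\|\Gamma_l\|_2\le CR^{-1/2}\mathcal N_h(Y)+C(1+R)^\tau\mathcal N_{h'}(Y). \tag{A.7}$$

*Step 3: induction over box shapes.* Let $\mathcal J_j=\{1,J_{1j},\dots,J_{Nj}\}$. To each $J\in\prod_j\mathcal J_j$ attach the sides $h_j=R/J_j$. If $J_j>1$, let $J_j^-$ be the next smaller element of $\mathcal J_j$, and let $h^{(j)}$ be $h$ with $h_j$ replaced by $R/J_j^-$. We claim that, for a suitable fixed $R$ and every such $J$,

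$$\mathcal N_h(G)\le C_R\Big[1+\sum_{j:J_j>1}\mathcal N_{h^{(j)}}(G)\Big]. \tag{A.8}$$

If $1<J_j\le R^2J_j^-$ for some $j$, then $\mathcal M_h\le R\,\mathcal M_{h^{(j)}}$ and the claim is immediate.

Otherwise consider any $l$. If $J_{lj}\ge J_j$ for all $j$, then (A.6) applies. If not, then $J_{lj}\le J_j^-<J_j/R^2$ for some $j$, and (A.7) applies with $h'=h^{(j)}$. Insert these bounds in (A.5), take the supremum over $\xi$, and use (A.3). This gives

$$\mathcal N_h(G)\le\big(1-\rho+C\epsilon_R+CR^{-1/2}\big)\mathcal N_h(G)+C_R\Big[1+\sum_{j:J_j>1}\mathcal N_{h^{(j)}}(G)\Big].$$

Fix $R$ so that $C\epsilon_R+CR^{-1/2}\le\rho/2$. This proves (A.8).

The sum in (A.8) is empty at $J=(1,\dots,1)$. Every descending chain of shapes reaches that point in at most $rN$ steps. Induction therefore gives $\mathcal N_h(G)\le C$, and hence $\mathcal M_h(Y)\le C$, for every shape.

Finally take $J_j=\max\mathcal J_j$ for each $j$. Then $J_{lj}h_j\le R$ for all $l$ and $j$, so (A.4) gives

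$$Z_l(x)\le(1+R)^{r\tau}\mathcal M_h(Z_l)\le C$$

for every $x$. By (A.3), $\sup_xG(x)\le C$. QED.

For the remaining proofs put

$$t=\log n,\qquad \eta=\zeta\sqrt{t/n},\qquad U=(n/t)^{1/\nu}.$$

Assumption 4 and (A.2) give

$$\eta U=O(1),\quad \zeta U^{1-\nu}=O(\sqrt{t/n}),\quad \zeta^2U^{2-\nu}=O(1),\quad \|\hat Q-I\|=O_p(\eta). \tag{A.9}$$

The following truncation argument is like that of Chen and Christensen (2015), with an $L^t$ norm in place of a grid.

**Lemma.** *Suppose Assumptions 1 and 4 hold. Let $\omega_1(s),\dots,\omega_n(s)$ be functions on a probability space that depend on the data only through the regressors. Suppose that, w.p.a.1, for nonrandom $H_n$ and all $s$,*

$$\sum_i\omega_i(s)^2\le H_n^2/n,\qquad \max_i|\omega_i(s)|\le H_n\zeta/n,$$

*and that the uniform norm is at most $C$ times the $L^t$ norm on their span. Then*

$$\sup_s\Big|\sum_i\omega_i(s)\varepsilon_i\Big|=O_p(H_n\sqrt{t/n}).$$

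*Proof.* Condition on the regressors. Let $\varepsilon_i'$ be $\varepsilon_i1(|\varepsilon_i|\le U)$ minus its conditional mean, and let $\varepsilon_i''=\varepsilon_i-\varepsilon_i'$. By (A.1) and Fubini's theorem, the expected $L^t$ norm of $\sum_i\omega_i\varepsilon_i'$ is at most $CH_n\sqrt{t/n}\,(1+\eta U)$. Also,

$$E\sup_s\Big|\sum_i\omega_i(s)\varepsilon_i''\Big|\le(H_n\zeta/n)\sum_iE|\varepsilon_i''|\le CH_n\zeta U^{1-\nu}.$$

The result follows from (A.9) and Markov's inequality. QED.

**Proof of Theorem 2.** Let $\kappa(w,w')=p(w)'p(w')$. Then $|\kappa|\le\zeta^2$ and $\int\kappa(w,\cdot)^2dF\le\zeta^2$. Applying Theorem 1 and Assumption 5 to $u=\mathrm{sign}\,\kappa(w,\cdot)$ gives

$$\sup_w\int|\kappa(w,\cdot)|\,dF\le C.$$

For $q\in\mathcal G$ we have $q(w)=\int\kappa(w,\cdot)q\,dF$. Hölder's inequality, with $\zeta^2\le n$ for large $n$, then gives

$$|q|_0\le C\zeta^{2/t}\|q\|_{L^t(F)}\le C\|q\|_{L^t(F)}. \tag{A.10}$$

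Define $Tu=\sum_i\kappa(\cdot,w_i)u(w_i)/n$ and $\ell(w)=\sum_i|\kappa(w,w_i)|/n$. By (A.1), uniformly in $w$,

$$(E\ell(w)^t)^{1/t}\le C(1+\eta+\eta^2)\le C .$$

Fubini's theorem and Markov's inequality for the $t$th power give $\|\ell\|_{L^t(F)}\le C$ w.p.a.1. Since $Tu\in\mathcal G$ and $|Tu|\le\ell\,|u|_0$, Eq. (A.10) shows that w.p.a.1

$$|Tu|_0\le C|u|_0\quad\text{for all }u .$$

On $\mathcal G$, the map $T$ multiplies coefficients by $\hat Q$. By (A.9), $\|\hat Q-I\|\le n^{-1/(2\nu)}\le1/2$ w.p.a.1. With $k_0=\lceil\nu\rceil$, the inverse of $T$ on $\mathcal G$ satisfies

$$T^{-1}=\sum_{k=0}^{k_0-1}(I-T)^k+(I-T)^{k_0}T^{-1}.$$

The finite sum is bounded in the uniform norm. For the last term and $q\in\mathcal G$,

$$|(I-T)^{k_0}T^{-1}q|_0\le2\zeta n^{-1/2}\|q\|_2\le2|q|_0 .$$

(Kelner and Maymounkov, 2011, pass from spectral to uniform bounds for graph Laplacians in a similar way.) Since $\hat\Pi u=T^{-1}(Tu)$, w.p.a.1

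$$|\hat\Pi u|_0\le C|Tu|_0\le C|u|_0\quad\text{for all }u. \tag{A.11}$$

This proves the first conclusion, and it does not involve the errors.

Now write $\hat g-g_K=\hat\Pi\varepsilon+\hat\Pi(g_0-g_K)$, where $\hat\Pi\varepsilon$ is the fit to the $\varepsilon_i$. Apply the Lemma with $\omega_i(w)=p(w)'\hat Q^{-1}p_i/n$ and $H_n=2\zeta$, using (A.10). This gives $|\hat\Pi\varepsilon|_0=O_p(\eta)$, and so $|\hat g-g_K|_0=O_p(\eta+c_K)$. Finally, $|\hat g-g_0|_d\le b_d|\hat g-g_K|_0+b_dc_K$. QED.

**Proof of Theorem 3.** The bounds on $\sigma^2$ give $V_K\asymp\|A\|^2$. By Assumption 7 and Theorem 2,

$$\hat\theta-\theta_0=A'\hat Q^{-1}\sum_ip_i\varepsilon_i/n+D(\hat\Pi g_0-g_0)+O_p(\delta_n^2), \tag{A.12}$$

with no remainder in the linear case. By (A.11), the second term is $O_p(b_dc_K)$. Thus the last two terms are $o_p(\sqrt{V_K/n})$.

Replacing $\hat Q^{-1}$ by $I$ in the first term causes an error with conditional mean zero and conditional variance $O_p(\eta^2V_K/n)$. Let $\xi_i=A'p_i\varepsilon_i/V_K^{1/2}$ and $\nu'=\min(\nu,4)$. Then $E\xi_i^2=1$ and

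$$n^{1-\nu'/2}E|\xi_i|^{\nu'}\le C(\zeta^2/n)^{\nu'/2-1}\to0 .$$

Lyapunov's theorem gives $\sum_i\xi_i/\sqrt n\to_dN(0,1)$. The von Bahr–Esseen inequality with exponent $\nu'/2$ gives $\sum_i\xi_i^2/n\to_p1$.

It remains to treat $\hat V$. Let $\tilde\Sigma=\sum_ip_ip_i'\varepsilon_i^2/n$. The part of this sum with $|\varepsilon_i|\le U$ has norm $O_p(1)$, by (A.2) and (A.9). The other part has expected trace at most $CKU^{2-\nu}=O(1)$. Hence $\|\tilde\Sigma\|=O_p(1)$.

In the nonlinear case, $|p'\beta|_d\le b_d\zeta\|\beta\|$ and $b_d\zeta\le\sqrt n\,\delta_n$ imply

$$\|\hat A-A\|\le Cb_d\zeta\,|\hat g-g_0|_d=O_p(\sqrt n\,\delta_n^2)=o_p(\|A\|).$$

So in both cases $\hat h=\hat Q^{-1}\hat A$ satisfies $\|\hat h-A\|=o_p(\|A\|)$. By the triangle inequality,

$$\big|\hat V^{1/2}-(A'\tilde\Sigma A)^{1/2}\big|\le\|\hat h-A\|\,\|\tilde\Sigma\|^{1/2}+|\hat g-g_0|_0\,\|\hat h\|\,\|\hat Q\|^{1/2}=o_p(\|A\|).$$

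Since $A'\tilde\Sigma A/V_K=\sum_i\xi_i^2/n$, both conclusions follow. QED.

The condition $\sqrt n\,b_dc_K/V_K^{1/2}\to0$ was used only for the second term of (A.12). Theorems 4 and 7 treat that term differently.

**Proof of Theorem 4.** Here $A'p=\Pi v$, so $V_K\to V>0$. Also $\sqrt n\,\delta_n^2\to0$. Let $e=g_0-\Pi g_0$. Then $E[p(w)e(w)]=0$, and $|e|_0\le Cc_K$ by Theorem 1 and Assumption 5. We have

$$D(\hat\Pi g_0-g_0)=A'\hat Q^{-1}\sum_ip_ie(w_i)/n-E[(v-\Pi v)e].$$

Write $\hat Q^{-1}=I+(\hat Q^{-1}-I)$ and take second moments of $A'\sum_ip_ie(w_i)$ and $\sum_ip_ie(w_i)$. This shows that $\sqrt n$ times the first term is $O_p(c_K+\eta\zeta c_K)=o_p(1)$. The second term is at most $c_K\|v-\Pi v\|_2=o(n^{-1/2})$ in absolute value. The rest follows as in Theorem 3. QED.

**Proof of Theorem 5.** The B-spline Gram matrix of a univariate space of resolution $J$ is banded, with eigenvalues of order $1/J$ (Schumaker, 1981). The inverse of a well-conditioned band matrix has exponentially decaying entries (Demko, 1977). Hence the Lebesgue projection kernel of that space satisfies

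$$|k_J(s,s')|\le CJe^{-cJ|s-s'|}. \tag{A.13}$$

In case (i), list the spaces for coordinate $j$ in increasing order. Let their projections be $P_{j1},\dots,P_{jL}$, and put $P_{j0}=0$. For $k\in\{1,\dots,L\}^r$, the operators

$$\Delta_k=\bigotimes_j(P_{j,k_j}-P_{j,k_j-1})$$

are projections with mutually orthogonal ranges. Let $k(l)$ record the positions of $\mathcal S_{l1},\dots,\mathcal S_{lr}$ in the lists. Then $\bigotimes_j\mathcal S_{lj}$ is the sum of the ranges of the $\Delta_k$ with $k\le k(l)$ coordinatewise. It follows that

$$\Pi^0=\sum_k\Delta_k\otimes R_k,$$

where $R_k$ is the projection in $L^2(\mu)$ on $\sum_{l:k(l)\ge k}W_l$.

In case (ii) the summands of $\mathcal G$ are mutually orthogonal under $dx\,d\mu$. So $\Pi^0$ is the sum of their projections. The projection on a centered univariate space is the spline projection minus the projection on constants.

In either case, expanding the differences writes $\Pi^0$ as a signed sum of a bounded number of terms. Each is a tensor product of univariate spline projections with a projection in $L^2(\mu)$. By (A.13), Assumption 3 holds with $\tau=2$.

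In each nonzero term the product of the resolutions is at most $\bar K$. Thus $\int\|k(x,x')\|^2dx'\le C\bar K$. Under Assumptions 2 and 5, $|q|_0\le C\bar K^{1/2}\|q\|_2$ for $q\in\mathcal G$, which means $\zeta^2\le C\bar K$. Counting dimensions gives $\bar K\le2^rK$, and $K\le\zeta^2$ always holds. QED.

**Proof of Theorem 6.** Assumptions 5 and 9(i) hold, so Theorem 5 gives Assumptions 3 and 4. Tensor product splines have a bounded local quasi-interpolant that reproduces polynomials of degree less than $m$ in each variable (de Boor and Fix, 1973). Comparing $g_l$ with its Taylor polynomial near each cell gives an approximation error $O(J_l^{-s_l})$.

With common $J$ and $s$, Markov's inequality for polynomials on each cell gives an error $O(J^{d-s})$ in $|\cdot|_d$, and also $b_d\le CJ^d$. A single tensor B-spline shows that $b_d\ge cJ^d$. Parts (a) and (b) now follow from Theorem 2.

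For (c), $\|A\|^2=\sup_{q\in\mathcal G}q(w)^2/\|q\|_2^2\le\zeta^2\le CK$. The tensor B-splines of term $l$ sum to one, and at most $m^{r_l}$ are nonzero at $x$. So one of them is at least $m^{-r_l}$ there. Its product with $\psi_l$ has squared norm at most $C/K$. Hence $\|A\|^2\ge cK$, and Theorem 3 applies. QED.

**Proof of Theorem 7.** Take $g_K=\sum_l\psi_l\,(\bigotimes_{j\in S_l}P_J)g_l$. Expand $g_l$ to order $m$ about $x$. The projection reproduces every monomial of total degree at most $m$, except the pure powers $x_j^m$. By (A.13) and uniform continuity of the derivatives, the projected Taylor remainder at $x$ is $o(J^{-m})$, uniformly in $x$. Therefore

$$|g_K-g_0-\mathcal B_J|_0=o(J^{-m}). \tag{A.14}$$

Also $\gamma_J(s)=(J^m/m!)\int k_J(s,s')(s'-s)^mds'$ is bounded, and $P_J\gamma_J=0$.

Let $u_j=\gamma_J(x_j)\,\partial^mg_0/\partial x_j^m$, and let $P_J^{(j)}$ denote $P_J$ acting on $x_j$. The function $f\,\partial^mg_0/\partial x_j^m$ is bounded and is equicontinuous in $x_j$. So $P_J\gamma_J=0$ and (A.13) give $|P_J^{(j)}(fu_j)|_0\to0$.

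Every $q\in\mathcal G$ is fixed by $P_J^{(j)}$. Hence $E[qu_j]=E[q\,P_J^{(j)}(fu_j)/f]$, that is,

$$\Pi u_j=\Pi\big[P_J^{(j)}(fu_j)/f\big].$$

By Theorem 1 and Assumption 5, $|\Pi u_j|_0\to0$. With (A.14), this shows that $e=g_0-g_K$ satisfies $|\Pi e|_0=o(J^{-m})$.

The function $Te-\Pi e$ lies in $\mathcal G$ and is an average of centered terms. By (A.1) and (A.10), $|Te-\Pi e|_0=O_p(\eta|e|_0)=o_p(J^{-m})$. Then (A.11) gives $|\hat\Pi e|_0=o_p(J^{-m})$. The first conclusion follows from $\hat\Pi g_0-g_0=\hat\Pi e-e$ and (A.14).

For the second conclusion, $V_K\asymp K\asymp J^{\bar r}$, so $\sqrt{n/V_K}\,J^{-m}=O(1)$. The result follows from the first conclusion and the proof of Theorem 3. QED.

**Proof of Theorem 8.** By (A.2) and Theorem 5, $\hat Q$ is nonsingular w.p.a.1. Let $S$ and $S'$ be the two sets of size $\bar r$, with families of tensor B-splines $\mathcal F$ and $\mathcal F'$.

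Form a graph on the disjoint union of the two families. Join two splines if both are nonzero at some sample point. Also join them if they belong to the same family and their closed supports meet. This graph is connected.

Each support has probability at most $C/K$, and $n/K$ grows faster than $\log K$. By Chernoff's inequality, w.p.a.1 every support contains at most $Cn/K$ observations. All degrees in the graph are then at most $D_n=Cn/K$.

Fix $b^*\in\mathcal F$, let $\phi(b)$ be the graph distance from $b$ to $b^*$, and define

$$q=\sum_{b\in\mathcal F}\phi(b)\,b-\sum_{b\in\mathcal F'}\phi(b)\,b\ \in\mathcal G .$$

Each family is a nonnegative partition of unity. The splines that are nonzero at a sample point are mutually adjacent. Hence $|q(x_i)|\le1$ for all $i$. The fit to $q$ truncated to $[-1,1]$ is therefore $q$ itself, and $\hat\Lambda\ge|q|_0$.

Start from a point where $b^*>0$, and vary a coordinate in $S'\setminus S$ over $[0,1]$. Along this segment $b^*$ stays positive, while at least $J$ members of $\mathcal F'$ are somewhere nonzero. At most $(D_n+1)^k$ vertices lie within distance $k$ of $b^*$. So one of these members, $b'$, has $\phi(b')\ge\log J/\log(D_n+1)$.

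At a point of the segment where $b'>0$, the first sum in $q$ is at most $1$ and the second is at least $\phi(b')-1$. Since $K\asymp J^{\bar r}$, the lower bound follows.

If $K=O(n^{1-\delta})$, then Assumption 4 holds for large enough $\nu$. Eq. (A.11), which does not involve the errors, gives $\hat\Lambda=O_p(1)$. If there is no such $\delta$, then $\log K/\log n\to1$ along a subsequence, and the lower bound diverges along it. QED.

**Proof of Theorem 9.** For $q\in\mathcal G$, the function $Mq$ lies in $\mathcal S=\sum_l\bigotimes_j\mathcal S_{lj}$. By the proof of Theorem 5, the Lebesgue projection kernel of $\mathcal S$ is bounded by $C\bar K$ and has bounded $L^1$ norm in each argument. As in (A.10), for $\varphi\in\mathcal S$,

$$|\varphi|_0\le C\|\varphi\|_{L^t(dx)},\qquad |\varphi|_0\le C\bar K^{1/2}\|\varphi\|_{L^2(dx)}. \tag{A.15}$$

By the Cauchy–Schwarz inequality, $|Mu(x)|\le C\|u(x,\cdot)\|_{L^2(\mu)}$. It follows that $A_x=Mp(x)$ satisfies $\|A_x\|\le C\bar K^{1/2}$.

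Let $e=g_0-\Pi g_0=(I-\Pi)(g_0-g_K)$. Theorems 1 and 5 give $|Me|_0\le Cc_K$. Also $\|e\|_2\le c_K$ and $|e|_0\le(1+\zeta)c_K=O(1)$. With $\bar e=\sum_ip_ie(w_i)/n$, w.p.a.1

$$M\hat g(x)-Mg_0(x)=A_x'\hat Q^{-1}\sum_ip_i\varepsilon_i/n+A_x'\bar e+A_x'(\hat Q^{-1}-I)\bar e-Me(x).$$

The first term is uniformly $O_p(\sqrt{\bar Kt/n})$, by (A.15) and the Lemma with $H_n=C\bar K^{1/2}$.

The second is a centered sum with variance at most $C\bar K/n$ and summands bounded by $C\bar K^{1/2}\zeta/n$. By (A.1) and (A.15), it has the same uniform order.

Finally, $E\|\bar e\|^2\le\zeta^2c_K^2/n=O(1/n)$, so the third term is uniformly $O_p(\eta\sqrt{\bar K/n})$. QED.
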